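# Near-Linear Mixing for Nonsymmetric Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonsymmetric determinantal point processes (NDPPs) model both attraction and repulsion among $n$ items. Markov chain Monte Carlo (MCMC) has so far been slower for them than for symmetric DPPs: the best bound for a sample of size $k$ is $\tilde O(k^2)$ local steps, against $\tilde O(k)$. We close this gap. For every NDPP with expected size $k$, we construct a reversible walk that flips at most two items per step and produces a sample in $\tilde O(k)$ steps, which is optimal up to logarithms. For a rank-$d$ kernel, a step costs $O(d^2\log n+d^3\log d)$ after $O(nd^2)$ preprocessing, with no dependence on a condition number. A time change of the walk samples every $k$-NDPP within the same bounds. We also examine the usual pair-exchange walk, whose mixing time was observed to grow linearly on Gaussian features. It needs $\Omega(k^2)$ steps in the worst case, but its relaxation time is $O(k)$ under a fourth-moment condition on the features alone.

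**Table 1.** Local Markov chains for NDPPs. Here $k$ is the size or expected size of a sample, and $\kappa$ is a data-dependent condition number.

| Walk | Kernels | Steps | Time per step |
|---|---|---|---|
| Pair exchange (Han et al., 2022b; Anari, 2026b) | all | $\tilde O(k^2)$ | $O((d^2\log n+d^3)(1+\kappa)^2)$ |
| Flip–repair (Anari, 2026a) | skew-symmetric, principal minors in $\{0,1\}$ | $\tilde O(n)$ | polynomial in $n$ |
| Weighted flip–repair (**this work**) | all | $\tilde O(k)$ | $O(d^2\log n+d^3\log d)$ |

## 1 Introduction

A determinantal point process (DPP) draws a set $S\subseteq[n]$ with probability proportional to $\det L_S$. Gartrell et al. (2019) introduced the nonsymmetric model, which requires only $L+L^\top\succeq0$. The skew-symmetric part of $L$ lets items attract each other, and it can force them to enter and leave a sample in pairs.

For this reason, MCMC samplers for NDPPs remove two uniformly random items and resample both (Alimohammadi et al., 2021). Han et al. (2022b) implemented this step in time logarithmic in $n$, up to a factor depending on a condition number. Their sampler takes about $k^2$ steps. In experiments they saw mixing times linear in $k$, and they left an improvement of the mixing time open. Symmetric DPPs need only $O(k\log k)$ steps (Anari et al., 2021b). The question is therefore whether attraction makes local sampling inherently slower.

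### 1.1 Contributions

We show that, up to logarithmic factors, it does not.

- We give an explicit local walk that samples any NDPP in $\tilde O(k)$ steps (Theorem 3 and Corollary 4). Each step takes time logarithmic in $n$ and has no rejection loop.
- We obtain the same bounds for every $k$-NDPP (Theorem 7). This sampler passes through sets of other sizes.
- We show that the pair-exchange walk cannot achieve this bound for all kernels. We also prove that its relaxation time is linear on well-spread features, which accounts for the reported behavior (Theorem 8).

### 1.2 Related Work

Alimohammadi et al. (2021) proved polynomial mixing of the pair-exchange walk. The current bound $\tilde O(k^2)$ is due to Anari (2026b), building on Anari et al. (2021a). Domain sparsification reduces the ground set to $\tilde O(k)$ items for symmetric DPPs (Anari et al., 2022b) and to $n^{1/2}\mathrm{poly}(k)$ items for NDPPs (Anari et al., 2022a; Anari, 2026b). Poulson (2020) and Han et al. (2022a) give exact samplers that are not Markov chains. Our subject is the speed of local chains.

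The closest work is Anari (2026a), which introduced the flip–repair walk. For skew-symmetric kernels it proves a spectral gap of $2/n$, and it proves $\tilde O(n)$ mixing when all principal minors are 0 or 1. We take from it both the flip–repair move and the comparison of a Dirichlet form with a fermionic number operator. Bravyi et al. (2023) also derive Markov chains from gapped Hamiltonians. Local couplings, such as those in Anari (2026a), offer another route to fast chains (Hermon and Salez, 2023), but they do not supply efficiently computable transitions.

Three ingredients are new here:

1. insertion weights that replace $n$ by $k$;
2. an entropy inequality that holds for arbitrary principal minors;
3. an inequality that controls a single cardinality level.

The weights use a matrix potential of the kind familiar from spectral sparsification (Batson et al., 2012).

## 2 Background

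**Notation.** We write $S+a$, $S-a$ and $S\triangle a$ for inserting, deleting and flipping an item. Logarithms are natural unless marked, and $\tilde O$ hides powers of $\log(n/\varepsilon)$, where $\varepsilon$ is the total variation error. We put $\operatorname{Ent}_\pi h=\mathbb E_\pi[h\log h]-\mathbb E_\pi h\log\mathbb E_\pi h$. For $h\ge0$ and $\varphi>0$, the Gibbs variational inequality is
$$\mathbb E_\pi[h\log\varphi]\le \operatorname{Ent}_\pi h+\mathbb E_\pi h\,\log\mathbb E_\pi\varphi. \tag{1}$$
Running times count real arithmetic operations, and a $d\times d$ spectral decomposition is charged $O(d^3)$.

### 2.1 Nonsymmetric DPPs

Let $L=XWX^\top$, where $W+W^\top\succeq0$ and $X\in\mathbb R^{n\times d}$ has full column rank and rows $x_a^\top$. We assume $2\le d\le n$, so full-rank kernels are included. The NDPP is
$$\mu(S)=\det L_S/\det(I+L).$$
The $k$-NDPP $\mu_k$ is $\mu$ conditioned on $|S|=k$, assuming this event has positive probability.

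The marginal kernel $K=L(I+L)^{-1}$ satisfies $\mu(a\in S)=K_{aa}$. Put
$$G=(K+K^\top)/2,\qquad \bar k=\max\{1,\operatorname{tr}K\}.$$
The matrix $I-2K=(I-L)(I+L)^{-1}$ is a contraction, because $\|(I+L)z\|^2-\|(I-L)z\|^2=4z^\top Lz$. Hence $0\preceq G\preceq I$, and every eigenvalue $\zeta$ of $K$ satisfies $|\zeta|^2\le\operatorname{Re}\zeta$. From $\mathbb E_\mu z^{|S|}=\det(I+(z-1)K)$ we get
$$\mathbb E_\mu2^{|S|}\le e^{3\operatorname{tr}K/2},\qquad \mathbb E_\mu2^{-|S|}\le e^{-3\operatorname{tr}K/8},\qquad \operatorname{Var}_\mu|S|\le2\operatorname{tr}K. \tag{2}$$

We have $G=XFX^\top$, where $F\succeq0$ is the symmetric part of $W(I+X^\top XW)^{-1}$. The vectors $v_a=F^{1/2}x_a$ satisfy
$$G_{ab}=\langle v_a,v_b\rangle,\qquad \sum_av_av_a^\top\preceq I,\qquad \sum_a\|v_a\|^2\le\bar k. \tag{3}$$

### 2.2 MCMC Sampling for $k$-NDPPs

The *pair-exchange walk* keeps a uniformly random $(k-2)$-subset $A$ of its state and draws the next state from $\mu_k$ conditioned on containing $A$. If the state consists of $k/2$ tightly bound pairs, the two removed items are partners only about once in $k$ steps. A faster walk must choose one item and then look for its partner.

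## 3 The Weighted Flip–Repair Walk

A step first flips one item, which may give a set of probability zero. It then repairs this set by moving to a neighbor chosen according to its weight. Flipping every item at unit rate would cost $n$ steps per unit of time, so most insertions must be proposed more slowly.

### 3.1 Insertion Weights

The analysis needs weights $\lambda$ with $G_T\preceq\operatorname{diag}(\lambda)$ on every intermediate set $T$. The marginals $G_{aa}$ can fail this condition by a factor of $|T|$ when the vectors $v_a$ are nearly parallel. We therefore order $T$ and let each weight depend on the preceding items.

Set $q=\lceil\log_2(2d+3)\rceil$. Let $\tau=(t_1,\dots,t_s)$ be a list of $s\le d+1$ distinct items, and write $T$ for its underlying set. Starting from $M_0=I_d$, define
$$\lambda(b\mid t_1,\dots,t_{i-1})=q\left(v_b^\top M_{i-1}^{q-1}v_b+\frac1n\right),$$
$$\lambda_\tau(t_i)=\lambda(t_i\mid t_1,\dots,t_{i-1}),\qquad M_i=M_{i-1}+\frac{v_{t_i}v_{t_i}^\top}{\lambda_\tau(t_i)}.$$

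**Lemma 1.** *For every such list, $G_T\preceq\operatorname{diag}(\lambda_\tau)$ and $\sum_{b\in[n]}\lambda(b\mid\tau)\le q(\bar k+2s+1)$.*

All proofs are in Appendix A.

### 3.2 The Walk

A list $\tau$ assigns weights to the $n+1$ sets within distance one of $T$:
$$\omega_\tau(T+a)=1\ \ (a\notin T),\qquad \omega_\tau(T)=|T|+\bar k,\qquad \omega_\tau(T-b)=\lambda_\tau(b)\ \ (b\in T).$$
All other sets get weight zero. Define
$$w_\tau=\sum_S\omega_\tau(S)\mu(S),\qquad \mu_\tau(S)=\frac{\omega_\tau(S)\mu(S)}{w_\tau}.$$

The walk runs in continuous time on the support of $\mu$. From $S$, it selects each list $\tau$ at rate $\omega_\tau(S)/|T|!$ and jumps to a sample of $\mu_\tau$. It is reversible for $\mu$, with Dirichlet form
$$\mathcal E(f,g)=\sum_{\tau:\,w_\tau>0}\frac{w_\tau}{|T|!}\operatorname{Cov}_{\mu_\tau}(f,g). \tag{4}$$

Algorithm 1 simulates the walk, and we call one execution of it a *step*.

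> **Algorithm 1: One step from a set $S$ of size $s$**
>
> 1. Put $\Lambda_+=q(\bar k+2s+1)$ and $\Lambda=2s+\bar k+\Lambda_+$. Advance the clock by an exponential time of rate $\Lambda$.
> 2. List $S$ in uniformly random order.
> 3. **Flip.** Do one of the following.
>    - With probability $s/\Lambda$, delete a uniformly random entry.
>    - With probability $(s+\bar k)/\Lambda$, keep the list.
>    - Otherwise, pick one of the $s+1$ insertion positions uniformly, and pick $b\in[n]$ with probability $\lambda(b\mid\text{entries before that position})/\Lambda_+$. If no item is picked or $b\in S$, return $S$. If $b\notin S$, insert it.
> 4. **Repair.** For the resulting list $\tau$, return a sample of $\mu_\tau$.

Lemma 1 shows that the insertion probabilities sum to at most one. The number of steps per unit time is
$$\Lambda\le3q(|S|+\bar k). \tag{5}$$

### 3.3 Sublinear-time Steps

Both choices that range over $[n]$ have probabilities given by quadratic forms in $x_a$. As in Han et al. (2022b), one binary tree built from $X$ (Gillenwater et al., 2019) serves all such forms.

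**Proposition 2.** *After $O(nd^2)$ preprocessing, Algorithm 1 runs in time $O(d^2\log n+d^3\log d)$.*

## 4 Runtime Analysis

The main result is that the walk mixes in polylogarithmic continuous time.

**Theorem 3.** *Let $L$ be any NDPP kernel, let $0<\varepsilon<1/2$, and put $\beta=3\log(4n^3/\varepsilon)+1$. The walk has spectral gap at least $1/3$. Start it at any $S_0$ in the support of $\mu$, and put $H_0=\log(1/\mu(S_0))$. Its law $\nu_t$ at time $t$ satisfies*
$$\mathrm{KL}(\nu_t\,\|\,\mu)\le\varepsilon^2+e^{-t/\beta}H_0. \tag{6}$$
*At time $t_*=\beta\log(1+H_0/\varepsilon^2)$, the total variation distance to $\mu$ is at most $\varepsilon$. The expected number of steps up to this time is*
$$O\big(\log d\cdot(\bar k\,t_*+\min\{d\,t_*,\ \beta H_0\})\big).$$

*Proof Sketch.* We write $\mu$ as a marginal of the squared coordinates of a vector of Pfaffians. This vector spans the kernel of an operator $\mathcal N$ with integer spectrum, and Lemma 1 lets us bound $\mathcal N$ by $3\mathcal E$. To control entropy, we compare $\mu$ with the diagonal of $\eta^{\mathcal N}$ for a small $\eta$. The two differ substantially only at states with much heavier neighbors, and at such states the repair step removes a matching amount of entropy. The full proof is in Appendix A.4. ∎

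A starting set with $H_0=O(\bar k\log n)$ can be found during preprocessing and reused for all samples.

**Corollary 4.** *After preprocessing in expected time $O(nd^2)$, the walk produces a sample within total variation distance $\varepsilon$ of $\mu$ in $O(\bar k\log d\,\log^2(n/\varepsilon))$ expected steps.*

The proof of (6) uses only three properties of the weights: $G_T\preceq\operatorname{diag}(\lambda_\tau)$, $\lambda_\tau\ge1/n$, and a total rate of at most $12n^2$. It therefore also applies to $\lambda_\tau\equiv1$. For skew-symmetric $L$, that choice gives the flip–repair walk of Anari (2026a), run at $n$ steps per unit time. So that walk also satisfies (6), with no restriction on the principal minors.

## 5 Extension from Unconstrained NDPPs to $k$-NDPPs

Drawing NDPP samples until one has size $k$ can cost an extra factor of $\sqrt k$. It can also be arbitrarily slow, since a nearly skew-symmetric kernel almost never produces an odd size. The first lemma removes the parity obstruction.

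**Lemma 5.** *Given $L$ and $k\ge1$, one can compute in time $O(nd^2)$ an NDPP kernel $L'=XW'X^\top$ with the following property. Its NDPP $\mu'$ has expected size $O(k)$, and*
$$\mu_k\le128(1+\sigma)\,\mu',\qquad\text{where }\sigma^2=\operatorname{Var}_{\mu'}|S|.$$

The second lemma shows that a function of small energy cannot concentrate on one size. This cancels the factor $1+\sigma$.

**Lemma 6.** *Let $\mu$ be an NDPP and $\sigma^2=\operatorname{Var}_\mu|S|$. For every $f$ with $\mathbb E_\mu f=0$ and every integer $j$,*
$$\sum_{|S|=j}\mu(S)f(S)^2\le O\!\left(\frac{\log(2+\sigma)}{1+\sigma}\right)\mathcal E(f,f).$$

The *slowed walk* is the walk for $\mu'$ with all rates out of $S$ divided by
$$g(S)=1+\mu_k(S)/\mu'(S).$$
Its stationary law is $(\mu'+\mu_k)/2$.

> **Algorithm 2: MCMC sampling for a $k$-NDPP**
>
> 1. Run the walk for $\mu'$ as in Corollary 4.
> 2. Continue with the slowed walk for time $c\log(2+k)\log(1/\varepsilon)$, where $c$ is a large absolute constant.
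> 3. Return the current set $S$ with probability $1-1/g(S)$. Otherwise restart.

**Theorem 7.** *For every $k$-NDPP and $0<\varepsilon\le1/8$, Algorithm 2 returns a $k$-subset whose law is within total variation distance $O(\varepsilon)$ of $\mu_k$. After preprocessing in expected time $O(nd^2)$, it takes $O(k\log d\,\log^2(n/\varepsilon))$ expected steps, each in time $O(d^2\log n+d^3\log d)$.*

## 6 The Pair-Exchange Walk

We now return to the walk of Section 2.2. Whiten the features by setting $y_a=\sqrt n\,(X^\top X)^{-1/2}x_a$. Let $\chi(X)$ be the least $\chi\ge1$ such that, for uniformly random $a\in[n]$,
$$\operatorname{Var}_a(y_a^\top My_a)\le\chi\|M\|_F^2\qquad\text{for all }M\in\mathbb R^{d\times d}.$$

**Theorem 8.**

*(a) For every even $k\ge2$ there is a $k$-NDPP on which the pair-exchange walk needs at least $k(k-1)/16$ steps to reach total variation distance $1/4$. On the same instance, every chain that changes $O(1)$ items per step needs $\Omega(k)$ steps.*

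*(b) For every $X$, $W$ and $k\ge2$, the pair-exchange walk has spectral gap $\Omega(1/(\chi(X)^2k))$.*

The synthetic kernels of Han et al. (2022b) have independent Gaussian features. For such features and fixed $d$, the law of large numbers gives $\chi(X)\to2$ almost surely as $n\to\infty$. The relaxation time is then $O(k)$ for all $W$ simultaneously.

## 7 Conclusion

Every NDPP and $k$-NDPP can be sampled with a nearly linear number of local moves, each taking time logarithmic in $n$ and independent of conditioning. Two questions remain open. We do not know whether a chain that never leaves the $k$-subsets can match this bound for all kernels. We also have not upgraded the spectral gap in Theorem 8(b) to a near-linear mixing time from a single starting set.

## References

- Alev, V. L. and Lau, L. C. (2020). Improved analysis of higher order random walks and applications. *STOC*.
- Alimohammadi, Y., Anari, N., Shiragur, K. and Vuong, T.-D. (2021). Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. *STOC*.
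- Anari, N. (2026a). Sampling directed Eulerian tours in $\tilde O(m^{3/2})$ time. arXiv:2605.29566.
- Anari, N. (2026b). Gårding's theorem for posynomials. arXiv:2607.09168.
- Anari, N., Jain, V., Koehler, F., Pham, H. T. and Vuong, T.-D. (2021a). Entropic independence I. arXiv:2106.04105.
- Anari, N., Liu, K., Oveis Gharan, S., Vinzant, C. and Vuong, T.-D. (2021b). Log-concave polynomials IV. *STOC*.
- Anari, N., Dereziński, M., Vuong, T.-D. and Yang, E. (2022a). Domain sparsification of discrete distributions using entropic independence. *ITCS*.
- Anari, N., Liu, Y. P. and Vuong, T.-D. (2022b). Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. arXiv:2204.02570.
- Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Bravyi, S., Carleo, G., Gosset, D. and Liu, Y. (2023). A rapidly mixing Markov chain from any gapped quantum many-body system. *Quantum*.
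- Gartrell, M., Brunel, V.-E., Dohmatob, E. and Krichene, S. (2019). Learning nonsymmetric determinantal point processes. *NeurIPS*.
- Gillenwater, J., Kulesza, A., Mariet, Z. and Vassilvitskii, S. (2019). A tree-based method for fast repeated sampling of determinantal point processes. *ICML*.
- Han, I., Gartrell, M., Gillenwater, J., Dohmatob, E. and Karbasi, A. (2022a). Scalable sampling for nonsymmetric determinantal point processes. arXiv:2201.08417.
- Han, I., Gartrell, M., Dohmatob, E. and Karbasi, A. (2022b). Scalable MCMC sampling for nonsymmetric determinantal point processes. arXiv:2207.00486.
- Hermon, J. and Salez, J. (2023). Modified log-Sobolev inequalities for strong-Rayleigh measures. *Ann. Appl. Probab.*
- Poulson, J. (2020). High-performance sampling of generic determinantal point processes. *Phil. Trans. R. Soc. A*.

## A Proofs

### A.1 Proof of Lemma 1

Put $M=M_{i-1}$ and $u=v_{t_i}/\sqrt{\lambda_\tau(t_i)}$. Since $M\succeq I$, for $0\le\ell\le q-1$ we have
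$$0\le u^\top M^\ell u\le u^\top M^{q-1}u\le1/q.$$
Expand $\operatorname{tr}(M+uu^\top)^q$. A term containing $j\ge1$ copies of $uu^\top$ is a product of $j$ such scalars. Therefore
$$\operatorname{tr}M_i^q-\operatorname{tr}M_{i-1}^q\le\sum_{j=1}^q\binom qjq^{-j}\le2.$$

It follows that $\operatorname{tr}(M_s^q-I)\le2s$, so $\|M_s\|^q\le2s+1\le2^q$. Thus
$$\sum_{b\in T}\frac{v_bv_b^\top}{\lambda_\tau(b)}=M_s-I\preceq I,$$
which is equivalent to $G_T\preceq\operatorname{diag}(\lambda_\tau)$. Finally, (3) gives
$$\sum_bv_b^\top M_s^{q-1}v_b\le\bar k+\operatorname{tr}(M_s^{q-1}-I)\le\bar k+2s.\qquad∎$$

### A.2 Proof of Proposition 2

Compute $F^{1/2}$, and build a balanced binary tree on $[n]$ whose nodes store the sum of $x_ax_a^\top$ over their leaves. Suppose $x_a^\top\Phi x_a\ge0$ for all $a$. The total weight below any node is then available in time $O(d^2)$. So one descent samples $a$ proportionally to $x_a^\top\Phi x_a$ in time $O(d^2\log n)$.

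Each $\lambda_\tau(t_i)$ takes $O(q)$ matrix–vector products, so the weights of a list cost $O(qd^3)$. The insertion proposal is a mixture of the uniform law and the law given by $\Phi=F^{1/2}M_i^{q-1}F^{1/2}$.

For the repair step, a singular value decomposition gives $\det L_T$ and $\operatorname{adj}L_T$ in time $O(d^3)$, even when $L_T$ is singular. The diagonal of the adjugate lists the values $\det L_{T-b}$. Moreover,
$$\det L_{T+a}=x_a^\top\Big(\det(L_T)\,W-WX_{T,:}^\top\operatorname{adj}(L_T)X_{T,:}W\Big)x_a,$$
and this form vanishes for $a\in T$. One more descent therefore suffices to sample $\mu_\tau$. ∎

### A.3 An Entropy Inequality for Pfaffian Vectors

**Setup.** We use standard exterior algebra; see also Anari (2026a). The exterior algebra of $\mathbb R^N$ has orthonormal basis $e_Y$, $Y\subseteq[N]$. Let $c_i^*$ be left multiplication by $e_i$, and let $c_i$ be its adjoint. They satisfy
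$$c_ic_j+c_jc_i=0,\qquad c_ic_j^*+c_j^*c_i=\delta_{ij}I. \tag{7}$$
For any family satisfying (7), the operators $\sum z_ic_i$ and $\sum z_ic_i^*$ have norm $\|z\|_2$.

For a real skew-symmetric $N\times N$ matrix $J$, let $\psi$ be the normalization of
$$\exp\Big(\sum_{i<j}J_{ij}\,e_i\wedge e_j\Big)=\sum_Y\operatorname{Pf}(J_Y)\,e_Y.$$
Then $p(Y)=\psi_Y^2$ is the NDPP with kernel $J$, and $c_i\psi=\sum_jJ_{ij}c_j^*\psi$. Define
$$P=(I+JJ^\top)^{-1/2},\quad Q=-PJ,\quad \alpha_i=\sum_j(P_{ij}c_j+Q_{ij}c_j^*),\quad \mathcal N=\sum_i\alpha_i^*\alpha_i.$$

The $\alpha_i$ satisfy (7) and annihilate $\psi$. Hence the vectors $\alpha_{i_1}^*\cdots\alpha_{i_s}^*\psi$ with $i_1<\dots<i_s$ form an orthonormal basis, on which $\mathcal N$ has eigenvalue $s$. In particular,
$$\mathcal N\succeq I-\psi\psi^\top. \tag{8}$$
The matrix $\Gamma=Q^\top Q=J^\top J(I+J^\top J)^{-1}$ is the symmetric part of $J(I+J)^{-1}$. Its diagonal therefore lists the marginals of $p$.

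**The inequality.** For $Y$ with $p(Y)>0$, define
$$r_i(Y)=\Pr_{Y'\sim p}[\,i\in Y\triangle Y'\,],\qquad m_i(Y)=\sum_{j\ne i}\frac{p(Y\triangle\{i,j\})}{p(Y)}.$$
Let $\Psi(r,m)=r\log(1+m/r)$, with $\Psi(0,m)=0$. This function is nondecreasing in both arguments, concave, and homogeneous of degree one. Hence it is superadditive.

**Lemma 9.** *Let $\phi$ be a real unit vector supported on the support of $p$, and let $\nu(Y)=\phi_Y^2$. For $0<\eta<1$,*
$$\mathrm{KL}(\nu\|p)\le\log(1/\eta)\,\langle\phi,\mathcal N\phi\rangle+\frac{N\eta^2}2+\frac12\,\mathbb E_{Y\sim\nu}\sum_i\Psi\big(r_i(Y),\eta^2m_i(Y)\big).$$

*Proof.* Let $\rho=\eta^{\mathcal N}\succ0$. For any positive probability vector $\nu'$, Cauchy–Schwarz gives
$$z^\top\rho z\le\Big(\sum_Y|z_Y|\sqrt{\rho_{YY}}\Big)^2\le\sum_Yz_Y^2\,\frac{\rho_{YY}}{\nu'(Y)}.$$
Apply operator monotonicity of the logarithm, evaluate at $\phi$, and let $\nu'\to\nu$. This yields
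$$\mathrm{KL}(\nu\|p)\le\log(1/\eta)\,\langle\phi,\mathcal N\phi\rangle+\mathbb E_{Y\sim\nu}\log\frac{\rho_{YY}}{p(Y)}, \tag{9}$$
which is a special case of data processing for quantum relative entropy. It remains to bound $\rho_{YY}/p(Y)$.

*The case $Y=\emptyset$.* An orthogonal change of basis in $\mathbb R^N$ fixes $e_\emptyset$ and splits $J$ into $2\times2$ blocks and zeros. Then $\psi$ and $\rho$ factor over the blocks. In a block with off-diagonal entry $b$, the vectors $1+b\,e_1\wedge e_2$ and $-b+e_1\wedge e_2$ are eigenvectors of $\mathcal N$ with eigenvalues 0 and 2. This block contributes $(1+\eta^2b^2)/(1+b^2)$ to $\rho_{\emptyset\emptyset}$ and $1/(1+b^2)$ to $p(\emptyset)$. Thus
$$\rho_{\emptyset\emptyset}/p(\emptyset)=\det(I+\eta^2J^\top J)^{1/2}.$$

*General $Y$.* Apply the orthogonal operator $\prod_{i\in Y}(c_i+c_i^*)$, which sends $e_Z$ to $\pm e_{Z\triangle Y}$. It carries $\psi$ to a vector $\psi'$ with $\psi'_\emptyset\ne0$. It conjugates the family $\alpha$ to a family $P'c+Q'c^*$ that satisfies (7) and annihilates $\psi'$. In matrix terms, (7) says
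$$P'P'^\top+Q'Q'^\top=I,\qquad P'Q'^\top+Q'P'^\top=0.$$

The matrix $P'$ is invertible. Otherwise $u^\top P'=0$ for some $u\ne0$, and then $z=Q'^\top u\ne0$ satisfies $z\wedge\psi'=0$. This is impossible, since the degree-one part of $z\wedge\psi'$ is $\psi'_\emptyset z$.

Consequently $J'=-P'^{-1}Q'$ is skew-symmetric and $P'^\top P'=(I+J'J'^\top)^{-1}$. So the conjugate of $\mathcal N$ is the number operator of $J'$, and $\psi'$ is, up to sign, the Pfaffian vector of $J'$. With $\Sigma=J'^\top J'$, we conclude that
$$\frac{\rho_{YY}}{p(Y)}=\det(I+\eta^2\Sigma)^{1/2},\qquad \Sigma_{ii}=m_i(Y),\qquad \big(\Sigma(I+\Sigma)^{-1}\big)_{ii}=r_i(Y).$$

*Bounding the determinant.* For $x\ge0$,
$$\log(1+\eta^2x)\le\eta^2+\frac x{1+x}\log(1+\eta^2x).$$
Let $(s_\ell,u_\ell)$ be orthonormal eigenpairs of $\Sigma$. Then
$$\log\det(I+\eta^2\Sigma)\le N\eta^2+\sum_i\sum_\ell\frac{u_\ell(i)^2s_\ell}{1+s_\ell}\log(1+\eta^2s_\ell).$$
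For fixed $i$, the coefficients $u_\ell(i)^2s_\ell/(1+s_\ell)$ sum to $r_i(Y)$. Their sum against $s_\ell$ is at most $m_i(Y)$. By Jensen's inequality, the inner sum is at most $\Psi(r_i(Y),\eta^2m_i(Y))$. Substituting in (9) finishes the proof. ∎

### A.4 Proof of Theorem 3 and Corollary 4

**Step 1: a skew-symmetric lift.** Write $L=VV^\top+A$, with $A$ skew-symmetric and $V\in\mathbb R^{n\times n}$. Apply Appendix A.3 with $N=2n$ to
$$J=\begin{pmatrix}A&V\\-V^\top&0\end{pmatrix}.$$
Call the last $n$ indices *hidden*, and write $Y=S\cup U$ with $U$ hidden. Expanding a determinant along the identity block gives
$$\sum_U\det J_{S\cup U}=\det\begin{pmatrix}A_S&V_{S,:}\\-V_{S,:}^\top&I\end{pmatrix}=\det L_S.$$
So $S$ has law $\mu$ under $p$.

Because the hidden block of $J$ is zero, $p(S\cup U)>0$ implies $|U|\le|S|$. The hidden block of $\Gamma$ therefore has trace $\mathbb E_p|U|\le\bar k$. The upper left block of $(I+J)^{-1}$ is $(I+L)^{-1}$, so the upper left block of $\Gamma$ is $G$.

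**Step 2: energy comparison.** For a function $f$ of $S$, let $f\psi$ be the vector with coordinates $f(S)\psi_{S\cup U}$. We claim that
$$\langle f\psi,\mathcal Nf\psi\rangle\le3\,\mathcal E(f,f). \tag{10}$$

Fix a list $\tau$ with $w_\tau>0$. Let $\Pi_T$ project onto the span of the vectors $e_{T\cup U}$. Put $\tilde f=f-\mathbb E_{\mu_\tau}f$ and $\xi=\tilde f\psi$, so that $\alpha_if\psi=\alpha_i\xi$. We split $\alpha_i$ into three parts.

For the deletion operators, $\|P\|\le1$ and $|U|\le|S|$ give
$$\sum_i\|\Pi_T(Pc)_i\xi\|^2\le\sum_i\|\Pi_Tc_i\xi\|^2\le\sum_{a\notin T}\mu(T+a)\tilde f(T+a)^2+|T|\,\mu(T)\tilde f(T)^2.$$

For the insertion of items, let $z_b=\Pi_Tc_b^*\xi$, which is zero unless $b\in T$. By Lemma 1,
$$\sum_i\Big\|\sum_{b\in T}Q_{ib}z_b\Big\|^2=\sum_{b,b'\in T}G_{bb'}\langle z_b,z_{b'}\rangle\le\sum_{b\in T}\lambda_\tau(b)\,\mu(T-b)\tilde f(T-b)^2.$$

Insertions of hidden indices commute with $\Pi_T$, so
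$$\sum_i\Big\|\Pi_T\sum_{j>n}Q_{ij}c_j^*\xi\Big\|^2\le\sum_{j>n}\Gamma_{jj}\,\|\Pi_T\xi\|^2\le\bar k\,\mu(T)\tilde f(T)^2.$$

The three right sides add up to $w_\tau\operatorname{Var}_{\mu_\tau}f$. Therefore
$$\sum_i\|\Pi_T\alpha_if\psi\|^2\le3\,w_\tau\operatorname{Var}_{\mu_\tau}f.$$
If no set within distance one of $T$ has positive probability, the left side is zero. Average over the orderings of $T$ and sum over $T$ to obtain (10). Together with (8), this gives $\operatorname{Var}_\mu f\le3\mathcal E(f,f)$, which is the claimed spectral gap.

**Step 3: entropy comparison.** Let $h\ge0$ have $\mathbb E_\mu h=1$, and define
$$\mathcal D(h)=\sum_\tau\frac{w_\tau}{|T|!}\operatorname{Ent}_{\mu_\tau}h.$$
Apply Lemma 9 to $\phi=\sqrt h\,\psi$. Its left side is $\operatorname{Ent}_\mu h$. By (10) and the standard inequality $\operatorname{Var}\sqrt h\le\operatorname{Ent}h$,
$$\langle\phi,\mathcal N\phi\rangle\le3\mathcal D(h).$$

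It remains to bound the terms involving $\Psi$. Condition on $S$, so that $U$ has law $p(S\cup U)/\mu(S)$. Put $\delta=n^2\eta^2$.

*Items.* Let $a\in[n]$, and let $\tau$ be any ordering of $T=S\triangle a$. If $a\in S$, then $r_a\le1=\omega_\tau(S)$. If $a\notin S$, then $r_a=G_{aa}\le\lambda_\tau(a)=\omega_\tau(S)$. All nonzero weights $\omega_\tau$ are at least $1/n$, and $\omega_\tau(T)\ge1$. Hence
$$\mathbb E[m_a\mid S]\le\frac{\sum_b\mu(T\triangle b)+n\mu(T)}{\mu(S)}\le\frac{n\,w_\tau}{\mu(S)}.$$
Monotonicity and concavity of $\Psi$ give
$$\mathbb E\big[\Psi(r_a,\eta^2m_a)\mid S\big]\le\omega_\tau(S)\log\Big(1+\frac\delta{\mu_\tau(S)}\Big). \tag{11}$$

*Hidden indices.* Let $\tau$ be any ordering of $S$. Then $\sum_{j>n}r_j\le|U|+\bar k\le\omega_\tau(S)$, and
$$\mathbb E\Big[\sum_{j>n}m_j\,\Big|\,S\Big]\le n\,\frac{\sum_b\mu(S\triangle b)+n\mu(S)}{\mu(S)}\le\frac{n^2w_\tau}{\mu(S)}.$$
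By superadditivity, the sum of all hidden terms also obeys the bound (11).

*Summation.* Average these bounds over orderings, and then over $S\sim h\mu$:
$$\mathbb E\sum_i\Psi(r_i,\eta^2m_i)\le\sum_\tau\frac{w_\tau}{|T|!}\,\mathbb E_{\mu_\tau}\Big[h\log\Big(1+\frac\delta{\mu_\tau}\Big)\Big].$$
Each $\mu_\tau$ has at most $n+1$ atoms, so $\mathbb E_{\mu_\tau}[1+\delta/\mu_\tau]\le1+(n+1)\delta$. By (1), the last display is at most
$$\mathcal D(h)+(n+1)\delta\sum_\tau\frac{w_\tau}{|T|!}\mathbb E_{\mu_\tau}h.$$
The remaining sum is the mean total rate under $h\mu$. By (5) and $q\le2n$, it is at most $12n^2$. Altogether,
$$\operatorname{Ent}_\mu h\le\big(3\log(1/\eta)+\tfrac12\big)\mathcal D(h)+10n^5\eta^2.$$
Taking $\eta=\varepsilon/(4n^3)$ gives
$$\operatorname{Ent}_\mu h\le\beta\,\mathcal D(h)+\varepsilon^2. \tag{12}$$

**Step 4: mixing and the number of steps.** Let $h_t=\nu_t/\mu$. The walk is irreducible by Step 2, so $h_t>0$ for $t>0$. Jensen's inequality gives $\operatorname{Cov}(h,\log h)\ge\operatorname{Ent}h$. By (4) and (12),
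$$\frac{d}{dt}\operatorname{Ent}_\mu h_t=-\mathcal E(h_t,\log h_t)\le-\mathcal D(h_t)\le-\frac{\operatorname{Ent}_\mu h_t-\varepsilon^2}\beta.$$
This proves (6). At time $t_*$ the divergence is at most $2\varepsilon^2$, and Pinsker's inequality bounds the total variation distance by $\varepsilon$.

By (5), the expected number of steps is at most $3q\int_0^{t_*}(\bar k+\mathbb E_{\nu_t}|S|)\,dt$. We always have $|S|\le d$. Also, by (1) and (2),
$$(\log2)\,\mathbb E_{\nu_t}|S|\le\mathrm{KL}(\nu_t\|\mu)+\tfrac32\bar k. \tag{13}$$
Integrating (6) completes the proof of Theorem 3.

**The starting set.** By subadditivity of Shannon entropy,
$$\mathbb E_\mu\log\frac1{\mu(S)}\le\sum_aK_{aa}\log\frac e{K_{aa}}\le\bar k\log(en).$$
So a draw from $\mu$ has $H_0\le2\bar k\log(en)$ with probability at least $1/2$, and this can be checked in time $O(d^3)$. The Cholesky sampler of Han et al. (2022a) draws exactly from $\mu$ in time $O(nd^2)$. During preprocessing, repeat it until the check succeeds. With this $S_0$, we have $t_*=O(\log^2(n/\varepsilon))$ and $\beta H_0=O(\bar k\log^2(n/\varepsilon))$. This proves Corollary 4. ∎

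### A.5 Proof of Lemma 5

**Scaling.** The polynomial $\det(I+zL)=\sum_jE_jz^j$ has no zero with positive real part. By the Hermite–Biehler theorem, its even and odd parts are either identically zero or have all their zeros on the imaginary axis. By Newton's inequalities, the sequence $(E_j)_{j\equiv k\ (\mathrm{mod}\ 2)}$ is log-concave and has no internal zeros.

Choose $z>0$ with $E_{k-2}/E_k\le z^2\le E_k/E_{k+2}$, where the upper bound may be infinite, and replace $L$ by $zL$. This leaves $\mu_k$ unchanged. Let $\pi$ be $\mu$ conditioned on $|S|\equiv k\pmod2$. Then $k$ is a most likely size under $\pi$.

**Parity.** We construct an NDPP $\mu'$ with $\pi\le8\mu'$. Let $C=I-2K$, and let $D_S$ be diagonal, with entries $-1$ on $S$ and $1$ elsewhere. The identity $(I+D_SC)(I+L)=(I+D_S)+(I-D_S)L$ shows that
$$\mu(S)=2^{-n}\det(I+D_SC). \tag{14}$$

Write the singular values of $C$ as $1-2\theta_j$, with $0\le\theta_j\le1/2$. Let the random set $Z$ contain each $j$ independently with probability $\theta_j$. Let $C_Z$ be the orthogonal matrix obtained by replacing the $j$th singular value by $-1$ for $j\in Z$ and by $1$ otherwise. The determinant in (14) is affine in each singular value, so
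$$\mu(S)=\mathbb E_Z\big[2^{-n}\det(I+D_SC_Z)\big].$$

For an orthogonal matrix $O$, the number $\det(I+O)$ is nonnegative, and it is zero if $\det O=-1$. Averaging over the signs in $D_S$ shows that each bracket sums to one over $S$. Each bracket is thus a probability law on sets of one parity. The parity of $|S|$ and the parity of $|Z|$ determine each other.

Let $\Theta=\sum_j\theta_j$. The probability that $|Z|$ is odd equals $\frac12\big(1-\prod_j(1-2\theta_j)\big)$. If the required parity corresponds to even $|Z|$, or if $\Theta\ge1/4$, it has probability at least $1/6$. In that case take $\mu'=\mu$.

Otherwise $0<\Theta<1/4$, and we need $|Z|$ to be odd. Form $C'$ by replacing $\theta_j$ with $\theta_j'=\theta_j/(4\Theta)$, keeping the singular vectors. For every set $Z$ of odd size,
$$\Pr{}_{\theta'}(Z)\ge\frac34\prod_{j\in Z}\theta_j'\ge\frac3{16\Theta}\Pr{}_\theta(Z).$$
Also $\Pr_\theta(|Z|\text{ odd})\ge\Theta(1-\Theta)\ge3\Theta/4$. So the law $\mu'$ defined by (14) with $C'$ in place of $C$ satisfies $\pi\le8\mu'$.

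We check that $\mu'$ is an NDPP. If $C'x=-x$, then $x$ lies in the span of the right singular vectors with $\theta_j=0$, where $C'=C$. Since $I+C=2(I+L)^{-1}$, this forces $x=0$. Hence $L'=(I-C')(I+C')^{-1}$ exists, and $L'+L'^\top\succeq0$ because $C'$ is a contraction.

Both $C$ and $C^\top$ act as the identity on the orthogonal complement of the column space of $X$, and the same is then true of $C'$ and $C'^\top$. Therefore $L'=XW'X^\top$ with $W'+W'^\top\succeq0$. After a QR factorization of $X$, all of these computations involve only $d\times d$ matrices.

**Conclusion.** Let $k'=\mathbb E_{\mu'}|S|$. Then $\mathbb E_\pi(|S|-k')^2\le8\sigma^2$, so $\pi$ puts mass at least $1/2$ on at most $8\sigma+1$ sizes. Since $k$ is a most likely size, $\pi(|S|=k)\ge1/(16\sigma+2)$. This gives $\mu_k\le128(1+\sigma)\mu'$.

Summing this bound over $k$-subsets and using (2),
$$1\le128\big(1+\sqrt{2k'}\big)\,2^ke^{-3k'/8}.$$
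Hence $k'=O(k)$. ∎

### A.6 Proof of Lemma 6

Use the lift from Appendix A.4, over the complex numbers. Let $\mathsf S=\sum_{a\le n}c_a^*c_a$, which multiplies $e_{S\cup U}$ by $|S|$, and let $R_u=e^{\mathrm iu\mathsf S}$. We first show that every vector $\xi$ satisfies
$$\sigma\,|\sin u|\cdot|\langle\xi,R_u\xi\rangle|\le3\,\langle\xi,(\mathcal N+2)\xi\rangle. \tag{15}$$

Write $\alpha_i=\alpha_i^-+\alpha_i^0+\alpha_i^+$, where the three real operators change $|S|$ by $-1$, $0$ and $1$. Then
$$\alpha_i^u:=R_u\alpha_iR_u^*=e^{-\mathrm iu}\alpha_i^-+\alpha_i^0+e^{\mathrm iu}\alpha_i^+.$$
The operators $\alpha_j,\alpha_j^*$ span the same space as the $c_j,c_j^*$. So there are matrices $B,B'$ with
$$\alpha_i^u=\sum_j\big(B'_{ij}\alpha_j+B_{ij}\alpha_j^*\big).$$
By (7), $B'B'^*+BB^*=I$. Put $b=\|B\|_F$, so that $b^2=\sum_i\|\alpha_i^u\psi\|^2$.

The imaginary part of $\alpha_i^u\psi$ is
$$\sin u\,(\mathsf S\alpha_i-\alpha_i\mathsf S)\psi=-\sin u\ \alpha_i\mathsf S\psi.$$
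By (8), it follows that
$$b^2\ge\sin^2u\,\langle\mathsf S\psi,\mathcal N\mathsf S\psi\rangle\ge\sigma^2\sin^2u. \tag{16}$$

Set $\gamma_i=\sum_j\overline{B_{ij}}\,\alpha_j$. The relations (7) give
$$b^2I=\sum_i\gamma_i\alpha_i^u+\sum_i\alpha_i^u\gamma_i=\sum_i\gamma_i\alpha_i^u+\mathcal Y_2+\mathcal Y_0, \tag{17}$$
where
$$\mathcal Y_2=\sum_{\ell,j}(B'^\top\overline B)_{\ell j}\,\alpha_\ell\alpha_j,\qquad \mathcal Y_0=\sum_{\ell,j}(B^\top\overline B)_{\ell j}\,\alpha_\ell^*\alpha_j.$$

We bound the three terms in (17). Since $\alpha_i^uR_u=R_u\alpha_i$, Cauchy–Schwarz gives
$$\Big\|\sum_i\gamma_i\alpha_i^uR_u\xi\Big\|\le b\,\langle\xi,\mathcal N\xi\rangle^{1/2}.$$
The coefficient matrices of $\mathcal Y_0$ and $\mathcal Y_2$ have Frobenius norm at most $b$. Grouping their terms by $j$, the same argument gives $\|\mathcal Yz\|\le b\langle z,\mathcal Nz\rangle^{1/2}$ for both operators and every vector $z$. The operator $\mathcal Y_0$ is self-adjoint. The operator $\mathcal Y_2$ lowers the eigenvalue of $\mathcal N$ by two, so taking adjoints on each eigenspace gives
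$$\|\mathcal Y_2^*\xi\|\le b\,\langle\xi,(\mathcal N+2)\xi\rangle^{1/2}.$$
Evaluating (17) between $\xi$ and $R_u\xi$ now yields
$$b^2|\langle\xi,R_u\xi\rangle|\le3b\,\|\xi\|\,\langle\xi,(\mathcal N+2)\xi\rangle^{1/2}.$$
With (16), this proves (15).

Finally, take $\xi=f\psi$ with $\mathbb E_\mu f=0$. By (8) and (10), $\langle\xi,(\mathcal N+2)\xi\rangle\le9\mathcal E(f,f)$. Fourier inversion gives
$$\sum_{|S|=j}\mu(S)f(S)^2=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm iju}\langle\xi,R_u\xi\rangle\,du\le\frac{9\,\mathcal E(f,f)}{2\pi}\int_0^{2\pi}\min\Big\{1,\frac3{\sigma|\sin u|}\Big\}\,du.$$
The last integral is $O(\log(2+\sigma)/(1+\sigma))$. ∎

### A.7 Proof of Theorem 7

Let $\mathcal E'$ be the Dirichlet form of the walk for $\mu'$. The slowed walk is reversible for $\tilde\mu=g\mu'/2=(\mu'+\mu_k)/2$, and its Dirichlet form is $\mathcal E'/2$. By (2), $\sigma^2=O(k)$. For $f$ with $\mathbb E_{\mu'}f=0$, Theorem 3 and Lemmas 5 and 6 give
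$$\operatorname{Var}_{\tilde\mu}f\le\tfrac12\mathbb E_{\mu'}f^2+64(1+\sigma)\sum_{|S|=k}\mu'(S)f(S)^2\le O(\log(2+k))\,\mathcal E'(f,f).$$
So the slowed walk has relaxation time $O(\log(2+k))$.

Since $\mu'\le2\tilde\mu$, line 2 brings the initial law $\mu'$ within total variation distance $\varepsilon$ of $\tilde\mu$. Line 1 ends within $\varepsilon$ of $\mu'$, so the actual law at line 3 is within $2\varepsilon$ of $\tilde\mu$. We have
$$\tilde\mu(S)\big(1-1/g(S)\big)=\mu_k(S)/2.$$
A trial therefore succeeds with probability at least $1/2-2\varepsilon\ge1/4$, and its output law is within $O(\varepsilon)$ of $\mu_k$.

Corollary 4 bounds the number of steps in line 1. When line 2 begins, the divergence from $\tilde\mu$ is at most $2\varepsilon^2+\log2$, and it never increases. Also $\mathbb E_{\tilde\mu}2^{|S|}=e^{O(k)}$. As in (13), the expected size is therefore $O(k)$ throughout line 2. By (5), that line takes $O(k\log d\,\log(2+k)\log(1/\varepsilon))$ expected steps. Each evaluation of $g$ costs $O(d^3)$, and the expected number of trials is at most four. ∎

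### A.8 Proof of Theorem 8

**(a)** Let $L$ be the direct sum of $k$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then $\mu_k$ is uniform on unions of $k/2$ blocks. The pair-exchange walk can move only when it removes a whole block, which has probability $1/(k-1)$.

After $t$ steps, the expected number of initial blocks that are missing is at most $t/(k-1)$. Under $\mu_k$, by symmetry, at least $k/4$ of them are missing with probability at least $1/2$. By Markov's inequality, the total variation distance is at least $1/2-4t/(k(k-1))$. The same event gives the $\Omega(k)$ bound for any chain that changes $O(1)$ items per step.

**(b)** We use one outside result. Anari (2026b, Corollary 2 and Section 4) shows that the generating polynomial $\mathcal G$ of any fixed-size NDPP has $\log\mathcal G(\sqrt{z_1},\dots,\sqrt{z_n})$ concave. Let $p_a$ be the marginals. The Hessian at the all-ones vector gives $\operatorname{Var}(\sum_{a\in S}s_a)\le2\sum_ap_as_a^2$. Equivalently,
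$$\frac{d^2}{dt^2}\Big|_{t=0}\log\mathcal G(\mathbf 1+ts)=\operatorname{Var}\Big(\sum_{a\in S}s_a\Big)-\sum_ap_as_a^2\le\sum_ap_as_a^2. \tag{18}$$

*An improved variance bound.* Changing $W$ if necessary, assume $X^\top X=I$. Consider any $j$-NDPP with kernel $XWX^\top$. Let $E_j(\cdot)$ denote the sum of the principal $j\times j$ minors, and let $\Xi$ be the gradient at $\Sigma=I$ of $\log E_j(W\Sigma)$ over symmetric $\Sigma$. Then $p_a=y_a^\top\Xi y_a/n$.

For orthogonal $O$, the diagonal of $O^\top\Xi O$ lists the marginals of the $j$-NDPP on $[d]$ with kernel $O^\top WO$. Thus $0\preceq\Xi\preceq I$ and $\operatorname{tr}\Xi=j$.

Take $s$ with $\sum_ap_as_a=0$, and put $\Delta=X^\top\operatorname{diag}(s)X$. Then $\mathcal G(\mathbf 1+ts)$ is proportional to $E_j(W(I+t\Delta))$. Apply (18) on $[d]$, in an eigenbasis of $\Delta$. This gives
$$\operatorname{Var}\Big(\sum_{a\in S}s_a\Big)\le\sum_ap_as_a^2+\|\Xi^{1/2}\Delta\|_F^2.$$

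If the last term is nonzero, let $M=\Xi^{1/2}\Delta/\|\Xi^{1/2}\Delta\|_F$. Since $\operatorname{tr}(\Xi\Delta)=\sum_ap_as_a=0$, we have $\operatorname{tr}(\Xi^{1/2}M)=0$. Write $y=y_a$ for uniformly random $a$. By Cauchy–Schwarz,
$$\|\Xi^{1/2}\Delta\|_F^2=\big(\mathbb E[s_a\,y^\top\Xi^{1/2}My]\big)^2\le\Big(\sum_ap_as_a^2\Big)\ \mathbb E\,\frac{(y^\top\Xi^{1/2}My)^2}{y^\top\Xi y},$$
where $0/0=0$. Split the last expectation into two parts.

- The event $y^\top\Xi y\ge j/2$ contributes at most $2\chi/j$.
- Its complement has probability at most $4\chi/j$, by Chebyshev's inequality. There the ratio is at most $\|My\|^2$, which has mean 1 and variance at most $\chi$. The contribution is at most $4\chi/j+2\chi/\sqrt j$.

Combining this with (18), we obtain
$$\operatorname{Var}\Big(\sum_{a\in S}s_a\Big)\le(1+\epsilon_j)\sum_ap_as_a^2,\qquad \epsilon_j=\min\{1,8\chi/\sqrt j\}. \tag{19}$$

*From local to global.* We follow the usual argument (cf. Alev and Lau, 2020). Suppose first that $W+W^\top\succ0$. Conditioning on $A\subseteq S$ leaves $X$ unchanged and replaces $W$ by
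$$W^A=W-WX_{A,:}^\top L_A^{-1}X_{A,:}W.$$
We have $z^\top W^Az=\tilde z^\top W\tilde z\ge0$ for $\tilde z=z-X_{A,:}^\top L_A^{-1}X_{A,:}Wz$. So (19) holds for every conditional law.

Let $V_j=\mathbb E\operatorname{Var}(f\mid A)$, where $A$ is a uniformly random $(k-j)$-subset of $S\sim\mu_k$. Then $V_k=\operatorname{Var}_{\mu_k}f$, and $V_2$ is the Dirichlet form of the pair-exchange walk.

Given $A$, let $p_a$ be the conditional marginals outside $A$, and put $s_a=\mathbb E[f\mid A+a]-\mathbb E[f\mid A]$. Then
$$\sum_ap_as_a^2=\operatorname{Cov}\Big(f,\sum_{a\in S\setminus A}s_a\,\Big|\,A\Big).$$
By (19) and Cauchy–Schwarz, $\sum_ap_as_a^2\le(1+\epsilon_j)\operatorname{Var}(f\mid A)$. The law of total variance gives
$$V_j-V_{j-1}=\frac1j\,\mathbb E\sum_ap_as_a^2\le\frac{1+\epsilon_j}j\,V_j.$$
Therefore
$$V_2\ge V_k\cdot\frac2k\prod_{j=3}^k\Big(1-\frac{\epsilon_j}{j-1}\Big).$$

The factors with $j\le64\chi^2$ have product at least $1/(64\chi^2)$. The remaining factors have product $\Omega(1)$, because $\sum_{j>64\chi^2}\chi j^{-3/2}=O(1)$. This proves the bound when $W+W^\top\succ0$. For general $W$, apply it to $W+\delta I$ and let $\delta\to0$, since $V_2$ and $V_k$ are continuous in $\mu_k$. ∎
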